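# Causal Representation Learning from Unknown Multi-node Interventions: General Transformations and a Sharp Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies causal representation learning (CRL) when both the latent causal model and the transformation to the observations are nonparametric. Varıcı et al. (2025) proved identifiability from observational data and two uncoupled collections of hard interventions, provided that each environment targets exactly one node. We remove this restriction. Each environment may target an arbitrary unknown set of nodes, as long as the binary target matrix of each collection has full column rank. The latent variables, the graph and all targets are then identifiable whenever at most three nodes are *Gaussian-shift nodes*, whose mechanisms are, after reparametrization, Gaussians of one common variance. The threshold is sharp: four such nodes can make both the variables and the graph unidentifiable. The condition on Gaussian-shift nodes can be dropped if one collection targets each of them alone, so the single-node theorem is a special case. No faithfulness, sparsity or additive-noise assumption is used. We also show that the rank condition is necessary when the two collections use the same target sets.

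## 1 Overview

In CRL, latent variables $Z\in\mathbb R^n$ follow a causal model with directed acyclic graph (DAG) $\mathcal G$, and the learner observes only
$$X=g(Z)$$
for an unknown transformation $g$. *Identifiability* asks whether the observed distributions determine $Z$ and $\mathcal G$. *Achievability* asks for a procedure that recovers them.

**CRL from interventions.** For general $g$, the main theorem of Varıcı et al. (2025, "General – Uncoupled Environments") uses an observational environment and two collections of interventional environments. Each collection contains one single-node hard intervention per node. An experimenter who cannot observe $Z$ can rarely ensure that a perturbation affects only one of its coordinates. Those authors list multi-node interventions under general transformations, and necessary conditions for them, as open problems.

**Contributions.** We keep their two collections and their regularity conditions, and allow arbitrary unknown target sets.

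- On **identifiability**, any two target matrices of rank $n$ identify every model with at most three Gaussian-shift nodes (Theorem 1). As in the single-node case, $2n+1$ environments suffice.
- The same theorem **contains the single-node identifiability result**, with no restriction on Gaussian-shift nodes. The learner no longer has to know that the interventions are single-node.
- On **tightness**, identifiability can fail with four Gaussian-shift nodes and at most two targets per environment (Theorem 2). It can also fail, without Gaussian-shift nodes, whenever the target matrices share a null vector (Theorem 3).
- On **achievability**, a finite search reduces the problem to the single-node score criterion (Corollary 1). This is a population-level procedure, and we do not claim that it is efficient.

**Methodology.** Multi-node score differences need not be sparse, so we compare two equivalent models directly. We vary a sink of one model and count the coordinates of the other that move. If one moves, the models share a sink and we apply induction. A convexity argument, which uses that target matrices are binary, shows that the count cannot be two. If three or more move, a functional equation forces all of them to be Gaussian-shift nodes.

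**Organization.** Section 2 reviews related work, and Section 3 defines the model. Section 4 establishes the building blocks, and Section 5 proves the main results. Section 6 concludes. Appendix A proves the proposition on sinks.

## 2 Related Work

**Single-node interventions.** For general transformations, von Kügelgen et al. (2023) use two coupled hard interventions per node and assume faithfulness. Varıcı et al. (2024a, 2025) remove coupling and faithfulness by using observational data. Their interventional discrepancy condition is due to Liang et al. (2023), who assume a known graph.

**Multi-node interventions.** The closest work is Varıcı et al. (2024b), from which we take the intervention model, the rank condition and the idea of combining environments linearly. They need only one collection. However, they assume a linear transformation, additive noise, a regularity condition and, for the graph, adjacency-faithfulness. Bing et al. (2024) treat *do* interventions under linear transformations, and Lee et al. (2026) treat linear latent models with few environments.

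For general transformations, Ng et al. (2025) allow general environments, under restrictions on the noise model and variability conditions involving third derivatives. Acartürk et al. (2026) identify the block of intervened variables, but not its coordinates. Cao et al. (2026) also remove sinks recursively, and obtain full recovery from logarithmically many environments. They require paired observations of the same unit before and after each intervention, whereas our data are unpaired.

| Work | Transform | Latent model | Targets | Samples | Recovers |
|---|---|---|---|---|---|
| Varıcı et al. (2025) | general | general | single-node | unpaired | variables, DAG |
| Varıcı et al. (2024b) | linear | additive noise | multi-node | unpaired | variables, DAG |
| Acartürk et al. (2026) | general | general | multi-node | unpaired | one block |
| Cao et al. (2026) | general | faithfulness-type condition | multi-node | paired | variables, DAG |
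| **Theorem 1** | general | at most 3 Gaussian-shift nodes | multi-node | unpaired | variables, DAG |

**Gaussian exceptions.** Linear independent component analysis tolerates one Gaussian source but not two (Comon, 1994). Our threshold plays the same role. The functional equation in Appendix A.4 is a multivariate relative of those of Hoyer et al. (2009) and Zhang and Hyvärinen (2009).

## 3 Preliminaries and Definitions

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\partial_k=\partial/\partial z_k$. The vector $z_{-k}$ is $z$ without its $k$-th entry. Diffeomorphisms are $C^1$, and a diffeomorphism *of* $\mathbb R$ maps onto $\mathbb R$.

### 3.1 Latent Causal Structure

The transformation $g$ is a diffeomorphism from $\mathbb R^n$ onto the observation manifold $\mathcal X$. The observational density of $Z$ is
$$p(z)=\prod_{k=1}^n p_k(z_k\mid z_{\mathrm{pa}(k)}),$$
where $p_k$ depends nontrivially on each parent of $k$ in $\mathcal G$. We label the nodes in a causal order. A *sink* is a node without children.

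### 3.2 Intervention Mechanisms

Node $k$ has two hard interventional mechanisms, $q_k(z_k)$ and $\tilde q_k(z_k)$. All mechanisms are positive continuous densities. Define the log-ratios
$$v_k=\log\frac{q_k}{p_k},\qquad \tilde v_k=\log\frac{\tilde q_k}{p_k},\qquad u_k=v_k-\tilde v_k=\log\frac{q_k}{\tilde q_k}.$$
Their gradients are score differences, and $u_k$ depends only on $z_k$.

**Assumption 1 (Interventional discrepancy).** The functions $v_k$ and $\tilde v_k$ are $C^1$. Each of $\partial_kv_k$, $\partial_k\tilde v_k$ and $u_k'$ is nonzero on a dense set.

This is implied by the assumptions of Varıcı et al. (2025), who require $C^1$ densities and nonvanishing almost everywhere. Throughout, a *model* satisfies Assumption 1.

Besides the observational environment, there are two collections of environments. They are described by unknown binary *target matrices* $B$ and $\tilde B$, each with $n$ columns. Environment $m$ of the first collection replaces $p_k$ by $q_k$ whenever $B_{mk}=1$. The second collection uses $\tilde B$ and $\tilde q_k$. The latent densities are therefore
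$$p^m=p\,e^{(Bv)_m},\qquad \tilde p^m=p\,e^{(\tilde B\tilde v)_m}.\tag{1}$$
The learner knows which environment is observational and to which collection each other environment belongs. The single-node setting is the case in which $B$ and $\tilde B$ are permutation matrices.

**Assumption 2 (Full rank).** Both $B$ and $\tilde B$ have rank $n$.

**Definition 1 (Gaussian-shift node).** Node $k$ is a *Gaussian-shift node* if, for some diffeomorphism $s_k$ of $\mathbb R$, the laws of $s_k(Z_k)$ under $q_k$, $\tilde q_k$ and $p_k(\cdot\mid z_{\mathrm{pa}(k)})$ have the forms
$$\mathcal N(0,1),\qquad \mathcal N(\delta_k,1),\qquad \mathcal N\big(\mu_k(z_{\mathrm{pa}(k)}),1\big).$$

Equivalently, $u_k$ is a diffeomorphism of $\mathbb R$, $u_k(Z_k)$ is Gaussian under $q_k$, and $v_k$ is affine in $u_k(z_k)$ for every value of the parents. For example, a node with three Gaussian mechanisms is not a Gaussian-shift node if two of the variances differ.

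### 3.3 Identifiability Objective

Two models $\mathcal M$ and $\hat{\mathcal M}$ on $\mathcal X$ are *equivalent* if they give $X$ the same law in every environment. Hats denote objects of $\hat{\mathcal M}$. Its latent vector is $w=F(z)$, where $F=\hat g^{-1}\circ g$ is a diffeomorphism of $\mathbb R^n$.

**Definition 2 (Identifiability).** The model $\mathcal M$ is *identifiable* if, for every equivalent $\hat{\mathcal M}$, there is a permutation $\pi$ of $[n]$ such that:

1. each $w_{\pi(k)}$ is a diffeomorphism of $z_k$ alone;
2. $\pi$ is an isomorphism from $\mathcal G$ to $\hat{\mathcal G}$;
3. in every environment, $\pi$ maps the targets in $\mathcal M$ onto those in $\hat{\mathcal M}$.

No rank or non-Gaussianity condition is imposed on $\hat{\mathcal M}$.

## 4 Properties of Log-ratios under Multi-node Interventions

**Lemma 1 (Signs).** For any $\sigma\in\{\pm1\}^n$, the open set $\{z:\sigma_kv_k(z)>0\text{ for all }k\}$ is nonempty. Hence every nontrivial linear combination of $v_1,\dots,v_n$ takes both signs. The same holds for $\tilde v$.

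*Proof.* Suppose the first $k-1$ inequalities hold on a nonempty open set of values of $z_{<k}$. By Assumption 1, this set contains a point at which $p_k(\cdot\mid z_{\mathrm{pa}(k)})\ne q_k$. Both densities integrate to one, so $v_k$ takes both signs there as $z_k$ varies. The claim follows by induction. ∎

In the rest of this section, $\mathcal M$ satisfies Assumption 2 and $\hat{\mathcal M}$ is equivalent to it.

**Lemma 2 (Linear relation).** There is an invertible matrix $A$ with
$$v=A\,(\hat v\circ F),\qquad \hat B=BA.$$
The same holds for the second collection, with an invertible matrix $\tilde A$.

*Proof.* Jacobians cancel in density ratios, so (1) and continuity give $Bv=\hat B(\hat v\circ F)$. Put $A=B^\dagger\hat B$, where $B^\dagger$ is a left inverse of $B$. By Lemma 1 the entries of $v$ are linearly independent, so $A$ is invertible. The entries of $\hat v$ are also linearly independent, so $BA=\hat B$. ∎

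In particular, $\hat{\mathcal M}$ satisfies Assumption 2. The two models can therefore exchange roles, with $A^{-1}$ in place of $A$.

**Proposition 1 (Sink dichotomy).** Let $j$ be a sink of $\hat{\mathcal G}$. Let $\alpha$ and $\tilde\alpha$ be the $j$-th columns of $A$ and $\tilde A$, and let $\beta$ be the $j$-th row of $A^{-1}$. Put
$$S=\{k:(\alpha_k,\tilde\alpha_k)\ne(0,0)\}.$$
Then one of the following holds.

**(I)** $S=\{i\}$ for a sink $i$ of $\mathcal G$, and $\alpha_i=\tilde\alpha_i=1$. Moreover, $F$ maps the lines parallel to the $z_i$-axis onto the lines parallel to the $w_j$-axis.

**(II)** $|S|\ge3$, and:

- the nodes of $S$ are Gaussian-shift nodes of $\mathcal M$, and $j$ is a Gaussian-shift node of $\hat{\mathcal M}$;
- no node of $S$ is an ancestor of another;
- $\alpha_k,\tilde\alpha_k,\beta_k\neq0$ for all $k\in S$, and $\sum_k\alpha_k=\sum_k\tilde\alpha_k=1$.

*Proof.* See Appendix A.

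## 5 CRL under General Transformations

### 5.1 Identifiability under Unknown Multi-node Interventions

**Theorem 1 (General – Unknown Multi-node Environments).** Let $\mathcal M$ satisfy Assumptions 1 and 2. Then $\mathcal M$ is identifiable if either of the following holds:

**(a)** $\mathcal M$ has at most three Gaussian-shift nodes;

**(b)** one of the two collections contains, for each Gaussian-shift node, an environment targeting that node alone.

*Proof.* Let $\hat{\mathcal M}$ be equivalent to $\mathcal M$. We find a common sink and then use induction on $n$.

**A common sink exists.** Suppose that alternative (I) fails for every sink of both models. Let $j$ be a sink of $\hat{\mathcal G}$, so that (II) holds. By Lemma 2, the vectors $B\alpha$ and $\tilde B\tilde\alpha$ are binary.

Assume (b), say for the first collection. Then $\alpha_k\in\{0,1\}$, and hence $\alpha_k=1$, for each $k\in S$. This gives $\sum_k\alpha_k\geq3$, a contradiction.

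Assume (a). Then $S$ equals the set $\Gamma$ of Gaussian-shift nodes of $\mathcal M$, and $|\Gamma|=3$. Restricted to $\Gamma$, each row of $B$ is $\mathbf 0$, $\mathbf 1$, a basis vector $\mathbf e_k$, or $\mathbf 1-\mathbf e_k$. These rows have rank three, so at least two different indices $k$ occur.

For such an index, $\alpha_k$ or $1-\alpha_k$ is binary, so $\alpha_k=1$. The third entry must then be $-1$. Thus $B$ determines the column $\alpha$, whichever sink $j$ was chosen. Since $A$ is invertible, $j$ is the only sink of $\hat{\mathcal G}$. Every other node of $\hat{\mathcal G}$ is therefore an ancestor of $j$.

Now take a sink $k$ of $\mathcal G$ and apply (II) with the models exchanged. It shows that $k\in\Gamma$. It also shows that the $k$-th column of $A^{-1}$ has nonzero entries at three or more nodes of $\hat{\mathcal G}$, none an ancestor of another. One of these nodes is $j$, because $(A^{-1})_{jk}=\beta_k\ne0$. This is a contradiction.

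**Induction.** We may therefore take sinks $i$ and $j$ as in (I), a property that is symmetric in the two models. By Lemma 2, they are targeted in the same environments. This settles the case $n=1$.

For $n>1$, (I) gives $w_{-j}=F_0(z_{-i})$ for a diffeomorphism $F_0$ of $\mathbb R^{n-1}$. Integrating out the two sinks yields equivalent models on $n-1$ nodes, with transformations $\mathrm{id}$ and $F_0^{-1}$. Each target matrix loses one column, so the assumptions and condition (a) or (b) are inherited. By induction, the remaining variables, edges and targets match.

In an environment that targets $i$, the function $v_i$ is the log density ratio of $Z$ minus that of $Z_{-i}$. The analogous statement holds for $\hat v_j$, so $v_i=\hat v_j\circ F$. Subtracting the corresponding identity for the second collection gives
$$u_i(z_i)=\hat u_j(w_j).$$
Fix $z_i$ and vary $z_{-i}$. Then $w_j$ ranges over an interval on which $\hat u_j$ is constant. By Assumption 1 this interval is a point, so $w_j$ is a diffeomorphism of $z_i$ alone. Finally, the parents of $i$ are the other variables on which $v_i$ depends. Hence $v_i=\hat v_j\circ F$ matches the parent sets. ∎

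Condition (b) holds whenever $B$ is a permutation matrix. Theorem 1 therefore contains the identifiability statement of the uncoupled theorem of Varıcı et al. (2025).

### 5.2 Tightness of the Conditions

**Theorem 2 (Four Gaussian-shift nodes).** For every $n\ge4$, there is an unidentifiable model that satisfies Assumptions 1 and 2, has exactly four Gaussian-shift nodes, and has at most two targets per environment. For $n\ge5$, its graph is not identifiable either.

*Proof.* For $k\le4$, take $p_k=\mathcal N(0,1)$, $q_k=\mathcal N(1,1)$ and $\tilde q_k=\mathcal N(2,1)$. In both collections, use the targets
$$\{1,2\},\quad\{1,3\},\quad\{1,4\},\quad\{2,3\}.$$
Their indicator vectors are linearly independent. Let $r=(1,-1,-1,1)^\top$ and $O=I_4-\frac12rr^\top$. This orthogonal matrix fixes the first two indicator vectors and exchanges the last two. Hence $W_{1:4}=OZ_{1:4}$ follows a model with the same mechanisms, in which the last two target sets are exchanged. All entries of $O$ are $\pm\frac12$, so this map is not componentwise.

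For $k\ge5$, take $p_k=\mathcal N(z_1,1)$, $q_k=\mathcal N(0,2)$ and $\tilde q_k=\mathcal N(0,3)$. Add the target $\{k\}$ to both collections, and put $W_k=Z_k$. Node $k$ has one parent in the first model and four in the second. ∎

**Theorem 3 (Necessity of rank).** Let $n\ge2$, and suppose $B\nu=\tilde B\nu=0$ for some $\nu\ne0$. Then some model with these target matrices and no Gaussian-shift node is not identifiable.

*Proof.* Take the empty graph. Let each $p_k$ be smooth, positive, constant on $[-1,1]$, and proportional to $e^{-z_k^4}$ for large $|z_k|$. Put $q_k\propto p_ke^{T_k}$ and $\tilde q_k\propto p_ke^{2T_k}$, where $T_k$ is either $z_k$ or a nonzero multiple of $z_k^2$. Assumption 1 holds, and no node is a Gaussian-shift node.

Suppose $\nu$ has only one nonzero entry, say $\nu_1$. Then node 1 is never targeted. Replacing $Z_1$ by $Z_1+Z_2$ gives an equivalent model with an extra edge. Its unused interventional mechanisms can be taken to be $\mathcal N(0,1)$ and $\mathcal N(1,1)$.

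Otherwise, assume $\nu_1\nu_2\ne0$. Choose $T_1=\nu_1z_1^2$, $T_2=-\nu_2z_2^2$, and $T_k=z_k$ for $k\ge3$. Put $y_k=z_k-\nu_kz_1^2$ for $k\ge3$. Let $F$ keep $y$ fixed and rotate $(z_1,z_2)$ through the angle $\vartheta(z_1^2+z_2^2+\|y\|^2)$. Here $\vartheta$ is smooth, equals $\pi/4$ near zero, and has sufficiently small support.

Then $F$ is a volume-preserving diffeomorphism that equals the identity outside $[-1,1]^n$. It changes the vector $(T_1,\dots,T_n)$ by a multiple of $\nu$. By (1), it preserves the law of every environment. Thus $g\circ F^{-1}$ defines an equivalent model, and $F$ is not componentwise. ∎

Suppose the two collections use the same target sets, in any order. By Theorems 1 and 3, rank $n$ is then necessary and sufficient for identifying all models without Gaussian-shift nodes.

### 5.3 Achievability

Let $\ell$ and $\tilde\ell$ be the vectors of observed log density ratios of the two collections, relative to the observational environment. For each pair $(C,\tilde C)$ of binary rank-$n$ matrices with the shapes of $(B,\tilde B)$, do the following.

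1. Form $U=C^\dagger\ell-\tilde C^\dagger\tilde\ell$.
2. If possible, choose a diffeomorphism $H:\mathcal X\to\mathbb R^n$ with $\partial_l(U_k\circ H^{-1})=0$ for all $l\ne k$.
3. Accept if the laws of $H(X)$ form a model with target matrices $(C,\tilde C)$.

Step 2 is the score-sparsity criterion behind the GSCALE-I algorithm of Varıcı et al. (2025). As in that work, we assume an oracle for the functional problems.

**Corollary 1.** Under the hypotheses of Theorem 1, some candidate is accepted. Every accepted candidate recovers the variables, graph and targets in the sense of Definition 2.

*Proof.* For the true matrices, $U_k=u_k(z_k)$, so $g^{-1}$ satisfies Step 2. For any $H$ satisfying Step 2, $u_k(z_k)$ is constant on each hyperplane on which the $k$-th encoded coordinate is fixed. By Assumption 1, so is $z_k$. Hence $H\circ g$ is componentwise, and Step 3 accepts. Any accepted candidate is an equivalent model, so Theorem 1 applies. ∎

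## 6 Discussion and Concluding Remarks

Under general transformations, single-node targets can be replaced by any unknown targets of full rank. Failure requires at least four Gaussian-shift nodes, and four can cause it.

Our results concern population distributions. They assume, as Varıcı et al. (2024b) do, that a node receives the same mechanism whenever it is targeted within a collection. We do not settle the case in which a target matrix is rank-deficient but the two matrices share no null vector. Efficient algorithms and finite-sample guarantees for this setting are also left open.

## Appendix A. Proof of Proposition 1

We use three classical facts.

- The critical values of a $C^1$ function $\mathbb R\to\mathbb R$ form a null set (Sard).
- If $\psi$ is continuous and $\psi(r+s)=G_1(r)+G_2(s)$ on an open rectangle, then $\psi$ is affine on the corresponding interval (Pexider).
- A positive measure on $\mathbb R$ is determined by its two-sided Laplace transform on any open interval where that transform is finite.

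### A.1 Leaves, Invariants, and the Case $|S|=1$

Put $\omega=w_{-j}$. A *leaf* is a level set of $\omega$, which is a curve parametrized by $w_j\in\mathbb R$. Let $\xi=\sum_k\xi_k\partial_k$ be the vector field $\partial/\partial w_j$ in the coordinates $z$. It is continuous and nowhere zero. A function is *invariant* if it is constant on every leaf. For a $C^1$ function, this means that $\xi$ annihilates it.

Let $a$ and $\tilde a$ be the two log-ratios of node $j$ in $\hat{\mathcal M}$, viewed as functions of $z$. Since $j$ is a sink, the log-ratios of all other nodes of $\hat{\mathcal M}$ are invariant. Lemma 2 gives
$$\xi v_k=\alpha_k\,\xi a,\qquad \xi\tilde v_k=\tilde\alpha_k\,\xi\tilde a,\qquad a=\sum_k\beta_kv_k,\qquad\sum_k\beta_k\alpha_k=1.\tag{2}$$
For $l\notin S$, it follows that $u_l'\xi_l=0$, so $\xi_l=0$ by Assumption 1. Thus $z_l$, $v_l$ and $p_l$ are invariant.

Define
$$i=\min S,\qquad K=S\setminus\{i\},\qquad I=\{l>i:l\notin S\},\qquad c=z_{<i},\qquad x=z_i.$$
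We have $\alpha_i\,\xi a=\xi_i\,\partial_iv_i$ and $\tilde\alpha_i\,\xi\tilde a=\xi_i\,\partial_i\tilde v_i$. The four derivatives here are simultaneously nonzero on a dense open set, so both $\alpha_i$ and $\tilde\alpha_i$ are nonzero. Define the following functions of $(c,x)$:
$$b=v_i/\alpha_i,\qquad \tilde b=\tilde v_i/\tilde\alpha_i,\qquad \varphi=b-\tilde b,\qquad f_k=\alpha_kb-\tilde\alpha_k\tilde b.$$
By (2), the functions
$$\Phi_k=v_k-\alpha_kb,\qquad y_k=u_k(z_k)-f_k,\qquad h_1=a-b,\qquad h_2=\tilde a-\tilde b,\qquad h=h_1-h_2$$
are invariant. Consequently,
$$\hat u_j(w_j)=\varphi+h,\qquad \hat u_j'(w_j)=\xi_i\,\partial_x\varphi,\qquad u_k'(z_k)\,\xi_k=\xi_i\,\partial_xf_k.\tag{3}$$

Let $\Omega$ be the dense open set on which $u_k'(z_k)\ne0$ for all $k\in K$. By (3), $\xi_i\ne0$ on $\Omega$, and
$$\eta:=\frac{\xi}{\xi_i}=\partial_i+\sum_{k\in K}\frac{\partial_xf_k(c,x)}{u_k'(z_k)}\,\partial_k.\tag{4}$$
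Write $y=(y_k)_{k\in K}$. Near each point of $\Omega$, the functions $(c,x,y,z_I)$ are $C^1$ coordinates in which $\eta=\partial_x$. In these coordinates $\omega$ does not depend on $x$. Therefore
$$|\det DF|=|\eta w_j|\,\left|\det\frac{\partial\omega}{\partial(c,y,z_I)}\right|\,\prod_{k\in K}|u_k'|.$$
Substituting into $p=(\hat p\circ F)\,|\det DF|$ gives
$$\hat p_j(w_j\mid\omega)\,|\eta w_j|\ \propto\ p_i\prod_{k\in K}\frac{p_k}{|u_k'|},\tag{5}$$
where the positive factor of proportionality is locally independent of $x$.

**The case $|S|=1$.** Here $\xi=\xi_i\partial_i$, so the leaves are exactly the lines parallel to the $z_i$-axis. Every $p_l$ with $l\ne i$ is invariant, so $i$ is a sink. The vector $B\alpha$ is binary, and it equals $\alpha_i$ times a nonzero binary column. Hence $\alpha_i=1$, and likewise $\tilde\alpha_i=1$. This is (I).

### A.2 The Case $|S|=2$ Is Impossible

Let $S=\{i,k\}$. Exchanging the collections if necessary, assume $\alpha_k\ne0$. Columns $i$ and $k$ of $B$ are independent, so their rows include two of the patterns $(1,0)$, $(0,1)$ and $(1,1)$. Since $B\alpha$ is binary, only three values of $(\alpha_i,\alpha_k)$ are possible. In each case, choose mechanisms $p_i^*,p_k^*$ and functions $L_1,L_2,L$ as follows.

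| $(\alpha_i,\alpha_k)$ | $(p_i^*,p_k^*)$ | $(L_1,L_2,L)$ |
|---|---|---|
| $(1,1)$ | $(p_i,p_k)$ | $(v_i,\,v_k,\,a)$ |
| $(1,-1)$ | $(q_i,p_k)$ | $(-v_i,\,v_k,\,-a)$ |
| $(-1,1)$ | $(p_i,q_k)$ | $(v_i,\,-v_k,\,-a)$ |

By (2), the differences between $L_1$, $L_2$ and $L$ are invariant. Moreover, for some constants $\gamma$ and $r_l$,
$$L=\gamma L_1+(1-\gamma)L_2+R,\qquad R=\sum_{l\notin S}r_lv_l.$$

**An auxiliary distribution.** For $l\notin S$, choose a sign $\sigma_l$. Let $\kappa_l(\cdot\mid z_{\mathrm{pa}(l)})$ be the density proportional to the positive part of $\sigma_l(q_l-p_l)$. If $p_l(\cdot\mid z_{\mathrm{pa}(l)})=q_l$, put $\kappa_l=q_l$.

Neither $\Omega$ nor the field (4) involves $z_l$. Hence, for each fixed $t$, the field $\xi$ annihilates $z\mapsto v_l(t,z_{\mathrm{pa}(l)})$ on $\Omega$, and by continuity everywhere. The whole conditional density $p_l(\cdot\mid z_{\mathrm{pa}(l)})$ is thus constant along leaves, so $\kappa_l$ is invariant.

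Take expectations under the probability density $p_i^*p_k^*\prod_{l\notin S}\kappa_l$. In the first row of the table, this density is $p$ times an invariant. In the other rows, it is $pe^a$ times an invariant. The law of $w_j$ given $\omega$ is accordingly $\hat p_j$ or $\hat q_j$. In all cases,
$$\mathbb E[e^L\mid\omega]=1,\qquad \mathbb E[e^{L_1}]=1,\qquad\mathbb E[e^{L_2}\mid z_{<k}]=1.\tag{6}$$

By Lemma 1, the density is positive on the nonempty open set where $\sigma_lv_l>0$ for all $l\notin S$. By Assumption 1, none of $L_1$, $L_2$ and $\Delta:=L_2-L_1$ is almost surely constant. By choosing the signs, we can make $R\ge0$ almost surely, or $R\le0$ almost surely. Unless all $r_l$ vanish, the chosen inequality is strict with positive probability.

**Convexity.** The function $\Lambda(s)=\mathbb E[e^{s\Delta-R}]$ is convex, and strictly convex where it is finite. The functions
$$L_1-L=(\gamma-1)\Delta-R,\qquad L_2-L=\gamma\Delta-R$$
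are invariant, so (6) gives $\Lambda(\gamma-1)=\Lambda(\gamma)=1$.

If $0<\gamma<1$, then $\Lambda(0)<1$, which fails for the choice $R\le0$. If $\gamma\notin[0,1]$, then $\Lambda(0)>1$, which fails for the choice $R\ge0$. Hence $\gamma\in\{0,1\}$. Then $\Lambda(0)=1$, which forces $R\equiv0$.

If $\gamma=1$, then (6) and Jensen's inequality give the contradiction
$$1=\Lambda(1)=\mathbb E[e^{L_2-L_1}]=\mathbb E[e^{-L_1}]>1.$$

If $\gamma=0$, we use the standard monotonicity argument for the uniqueness of matrix scaling. Now $L=L_2$. By (6), $e^{L_2}-1$ is orthogonal to bounded functions of $z_{<k}$ and to bounded invariants. Therefore
$$\mathbb E\Big[(e^{L_2}-1)\big(\arctan L_1-\arctan(L_1-L_2)\big)\Big]=0.$$
The integrand is nonnegative, and it is positive wherever $L_2\ne0$. This is again a contradiction.

### A.3 An Auxiliary Result

Call $\psi:\mathbb R\to\mathbb R$ *special* if it is an affine function plus a nonzero multiple of $s^2$ or of $e^{\lambda s}$, where $\lambda\neq0$. Such a function satisfies
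$$\psi(r+s)=\gamma\,T(r)T(s)+G_1(r)+G_2(s),\qquad\gamma\ne0,\tag{7}$$
where its *statistic* $T(s)$ is $s$ or $e^{\lambda s}$, respectively.

**Lemma 3.** Let $\psi$ be continuous, with $e^\psi$ a probability density on $\mathbb R$. For $\rho\in C_c^\infty(\mathbb R)$, put $\Psi_\rho(s)=\int\psi(s+r)\rho'(r)\,dr$.

1. Some $\Psi_\rho'$ is not identically zero.
2. Suppose $\Psi_\rho'(s+\delta)=C(\delta)\Psi_\rho'(s)$ for all $\rho$, all $s$, and all $\delta$ in a nondegenerate interval containing $0$. Then $\psi$ is special.
3. Suppose $\psi$ is special. Then a continuous function $\Phi$ is determined by the integrals $\int e^{\psi(y+r)-\Phi(y)}dy$ on any open interval of values of $r$ where they are finite. If $\psi$ is quadratic and the logarithm of this integral is affine in $r$, then $\Phi$ is affine.

*Proof.* The number $-\Psi_\rho'(s)$ is the distribution $\psi''$ applied to a translate of $\rho$. Since $e^\psi$ is integrable, $\psi$ is not affine, which proves part 1.

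In part 2, $C$ is smooth by part 1. Differentiating at $\delta=0$ gives $\psi'''=C'(0)\psi''$ in the sense of distributions. The non-affine solutions of this equation are special.

In part 3, (7) turns the integral, up to a known factor, into a Laplace transform in the injective statistic $T(y)$. This gives uniqueness. If $\psi$ is quadratic, every affine function of $r$ is the logarithm of the integral for some affine $\Phi$. The last claim follows from uniqueness. ∎

### A.4 The Case $|S|\ge3$

Here $|K|\ge2$. A function of $y$ is called *additive* if it is a sum of functions of single coordinates.

**Step 1: A functional equation.** We first show that $\partial_xf_k\neq0$ on a dense set for each $k\in K$. Suppose instead that $\partial_xf_k$ vanishes on an open box. Choose a point of $\Omega$ above this box at which $\partial_xb$ and $\partial_x\tilde b$ are nonzero.

A short integral curve of (4) through this point keeps $z_k$ fixed, and its other coordinates do not depend on the value of $z_k$. Thus $\Phi_k$ is constant along it for a dense set of values of $z_k$, and hence for all values. Normalization of $p_k$ gives
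$$\int q_k\,e^{-\Phi_k}\,dz_k=e^{\alpha_kb}.\tag{8}$$
So $\alpha_kb$ is constant along the curve, and $\alpha_k=0$. Likewise $\tilde\alpha_k=0$, contradicting $k\in S$.

By (3), $\partial_x\varphi$ is also nonzero on a dense set. Hence there is a dense open set $\mathcal U$ of values of $c$ for which $\partial_x\varphi$ and all $\partial_xf_k$, $k\in K$, are nonzero on some open interval $J_0$ of values of $x$. Fix $c\in\mathcal U$, a point $x_0\in J_0$, and $z_I$.

Use $\tau=\varphi(c,x)$ as a coordinate in place of $x$. On intervals where $u_k'$ and $\hat u_j'$ do not vanish, define continuous functions $\psi_k$ and $\psi$ by
$$\psi_k\circ u_k=\log\frac{q_k}{|u_k'|},\qquad\psi\circ\hat u_j=\log\frac{\hat q_j}{|\hat u_j'|}.$$
In (5), substitute $p_k=q_ke^{-\alpha_kb-\Phi_k}$, $\hat p_j=\hat q_je^{-b-h_1}$ and $\eta w_j=\partial_x\varphi/\hat u_j'$. Near each point of $\Omega$ where $\partial_x\varphi\ne0$, we obtain
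$$\chi(\tau)+\sum_{k\in K}\psi_k\big(y_k+f_k(\tau)\big)=\psi\big(\tau+h(y)\big)+N(y).\tag{9}$$
Here $N$ is continuous, and $\chi$ is $\log(q_i/|\partial_x\varphi|)$ plus a constant multiple of $b$. Pexider's equation now gives the following for $x\in J_0$.

> **(P)** If $h$ is locally constant in $y_k$, with the other coordinates of $y$ fixed, then $\psi_k$ is affine near the corresponding argument.

**Step 2: Each $u_k$, $k\in K$, is a diffeomorphism of $\mathbb R$.** Let $\mathcal C$ consist of the critical values of $\hat u_j$ and its finite limits at $\pm\infty$. This set is null, so it contains no interval.

Suppose the claim fails for some $l\in K$. Then there is a maximal interval $J_l$ on which $u_l'\ne0$ and whose image has a finite endpoint $t_l^*$. For every other $k\in K$, choose any maximal interval $J_k$ on which $u_k'\ne0$. In the coordinates $t_k=u_k(z_k)$, consider the box
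$$D=J_0\times\prod_{k\in K}u_k(J_k).$$
The function $h$ is $C^1$ on $D$. The leaves pass through $D$ in arcs $t_k=y_k+f_k(x)$.

Consider the face $t_l=t_l^*$, with all other coordinates interior. Since $\partial_xf_l\neq0$, each of its points is reached transversally by an arc. Along this arc, $\hat u_j(w_j)=\varphi+h$ has a finite limit, which depends continuously on the point of the face. The limit lies in $\mathcal C$ for one of two reasons.

- If $z_l$ tends to a finite endpoint of $J_l$, then $u_l'=0$ at the limit point. By (3), $\xi_i=0$ and $\hat u_j'(w_j)=0$ there.
- If $z_l$ tends to infinity, the arc leaves every compact subset of its leaf. Then $w_j$ tends monotonically to $+\infty$ or $-\infty$.

The face is connected, so the limit is constant on it. Let $D_l$ be the open set of points of $D$ whose arcs end on this face. On $D_l$ we have $h=\text{const}-\varphi(x_1)$, where $x_1\in J_0$ solves $f_l(x_1)=t_l^*-y_l$. Hence, on $D_l$,
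$$\frac{\partial h}{\partial y_l}=\frac{\partial_x\varphi(x_1)}{\partial_xf_l(x_1)}\ne0,\qquad\frac{\partial h}{\partial y_k}=0\quad(k\ne l).\tag{10}$$

Fix $k\in K\setminus\{l\}$. Every value of $t_k$ occurs in $D_l$, so (P) makes $\psi_k$ affine on $u_k(J_k)$. Since $e^{\psi_k}$ is integrable there, this interval has a finite endpoint $t_k^*$. The same argument then gives a set $D_k$ on which (10) holds with $k$ and $l$ exchanged.

Suppose the two faces are reached in opposite directions of $x$. A point with $x=x_0$ and $(t_k,t_l)$ close to $(t_k^*,t_l^*)$ then lies in $D_k\cap D_l$, contradicting (10).

Suppose they are reached in the same direction. Take a point on an arc that ends at $(x,t_k,t_l)=(x_0,t_k^*,t_l^*)$, with the other coordinates interior. Moving $t_l$ slightly toward $t_l^*$ gives points of $D_l$, along which $\partial h/\partial y_l$ tends to $\partial_x\varphi(x_0)/\partial_xf_l(x_0)\neq0$. Moving $t_k$ slightly toward $t_k^*$ gives points of $D_k$, where this derivative is zero. This contradicts the continuity of $\partial h/\partial y_l$.

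**Step 3: The equation holds globally.** Now $\Omega=\mathbb R^n$, the coordinates $(c,x,y,z_I)$ are global, and the leaves are the $x$-lines. Each $e^{\psi_k}$ is a probability density on $\mathbb R$, so $\psi_k$ is not affine. By (P), $h$ is nonconstant in each $y_k$, for all fixed values of the other coordinates.

If $\varphi(c,\cdot)$ had a critical value or a finite limit $\tau^*$ at $\pm\infty$, then (3) would give $\tau^*+h(y)\in\mathcal C$ for all $y$. This would make $h$ constant. So $\varphi(c,\cdot)$ is a diffeomorphism of $\mathbb R$, and by (3) so is $\hat u_j$. Thus $e^\psi$ is a probability density on $\mathbb R$, and (9) holds for all $\tau$ and $y$.

**Step 4: The functions $\psi$ and $\psi_k$ are special.** Integrate (9) against $\rho'(\tau-s)\,d\tau$. This removes $N$ and shows that $\Psi_\rho(s+h(y))$ is additive. Hence, for distinct $k,l\in K$, the product
$$\Psi_\rho'(s+h(y))\,\frac{\partial h}{\partial y_k}(y)$$
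does not depend on $y_l$.

Start at a point where $\partial h/\partial y_k\ne0$, and vary $y_l$. By Lemma 3(1), this derivative stays nonzero, while $h$ covers a nondegenerate interval. Lemma 3(2) shows that $\psi$ is special. Let $T$ be its statistic. Comparing (9) at two values of $\tau$ and using (7), we find that $T(h(y))$ is additive.

Next, fix all coordinates of $y$ except $y_k$, and integrate (9) against $\rho'(y_k-s)\,dy_k$. With $\Psi_{k,\rho}$ defined from $\psi_k$, the result has the form
$$\Psi_{k,\rho}\big(s+f_k(\tau)\big)=T(\tau)G_{1,\rho}(s)+G_{2,\rho}(s).$$
Differentiating in $\tau$ gives
$$\Psi_{k,\rho}'(s+f_k(\tau))\,f_k'(\tau)=T'(\tau)G_{1,\rho}(s).$$
Both $f_k'$ and $T'$ are nonzero near $\tau_0=\varphi(c,x_0)$. Comparing $\tau$ with $\tau_0$ verifies the hypothesis of Lemma 3(2). So $\psi_k$ is special, with some statistic $T_k$.

**Step 5: The function $h$ is additive.** For $k\in K$, normalization of $p_k$ and of $\hat p_j$ gives
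$$\int e^{\psi_k(y_k+f_k(\tau))-\Phi_k}\,dy_k=e^{\alpha_kb(\tau)},\qquad\int e^{\psi(\tau+h)-b(\tau)}\,d\tau=e^{h_1}.\tag{11}$$
In the new coordinates, $\Phi_k$ depends neither on $\tau$ nor on coordinates with index above $k$. Apply Lemma 3(3) to the first identity. Its right side involves only $(c,\tau)$, so $\Phi_k$ depends only on $(c,y_k)$.

The left side of (9) does not involve $z_I$. It determines the probability density $\tau\mapsto e^{\psi(\tau+h)}$, and therefore the shift $h$. So $h$ does not depend on $z_I$, and by (11) neither does $h_1$. On the other hand, (2) gives
$$h_1=\sum_{k\in K}\beta_k\Phi_k(c,y_k)+\sum_{l\in I}\beta_lv_l+R(c),\qquad R=\sum_{l<i}\beta_lv_l.$$
If $l$ were the largest element of $I$ with $\beta_l\ne0$, then $\partial_lv_l$ would vanish whenever $c\in\mathcal U$. This contradicts Assumption 1. Hence $\beta_l=0$ for all $l\in I$, and $h_1$ is additive. The same argument applies to $h_2$, so $h$ is additive.

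**Step 6: The moving nodes are Gaussian-shift nodes.** The function $h$ is additive and depends on at least two coordinates. For $\lambda\ne0$, the function $e^{\lambda h}$ therefore has a nonzero mixed difference and is not additive. Since $T(h)$ is additive, $T(s)=s$ and $\psi$ is quadratic.

Take mixed differences of (9) in $(\tau,y_k)$, and write $\Delta$ for increments. By (7), for nonzero constants $\gamma_k$ and $\gamma$,
$$\gamma_k\,\Delta T_k(f_k(\tau))\;\Delta T_k(y_k)=\gamma\,\Delta\tau\,\Delta h.$$
Thus $T_k(f_k(\tau))$ is a nonconstant affine function on $\mathbb R$. Such a function is not everywhere positive, so $T_k(s)=s$. It follows that $\psi_k$ is quadratic, and that $f_k$ and $h$ are affine with all slopes nonzero.

By (11), the additive function $h_1$ is a function of $h$. By Pexider's equation, it is an affine function of $h$. Lemma 3(3), applied to the second identity in (11), shows that $b$ is affine in $\tau$. The same holds for $\tilde b$. Applied to the first identity, it then shows that $\Phi_k$ is affine in $y_k$. Finally, (9) shows that $\chi$ is a polynomial of degree at most two. We draw three conclusions.

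- **Node $i$.** The variable $\tau$ is Gaussian under $q_i$. Both $v_i$ and the nonconstant function $u_i=\alpha_ib-\tilde\alpha_i\tilde b$ are affine in $\tau$.
- **Nodes $k\in K$.** The variable $u_k(Z_k)$ is Gaussian under $q_k$. The function $v_k$ is affine in $u_k(z_k)$, with a slope that depends only on $c$. Normalization determines the intercept from the slope, so $v_k$ depends only on $(c,z_k)$.
- **Node $j$.** The variable $\hat u_j(W_j)$ is Gaussian under $\hat q_j$, and $a=b+h_1$ is affine in it along each leaf.

These properties extend from $\mathcal U$ to all $c$ by continuity. So $j$ and all nodes of $S$ are Gaussian-shift nodes. All parents of nodes in $S$ precede $i$, so no node of $S$ is an ancestor of another.

**Step 7: The coefficients.** In the coordinates $s=(s_k)_{k\in S}$ of Definition 1,
$$v_k=-\mu_k(c)\,s_k+\tfrac12\mu_k(c)^2,\qquad a=\sum_{k\in S}\beta_kv_k+R(c).\tag{12}$$
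Fix $c\in\mathcal U$ with all $\mu_k(c)\ne0$. Such values are dense by Assumption 1. By Step 6, the leaves are parallel lines in the coordinates $s$, and their unit direction $\theta$ has no zero entry.

Put $\nu=\theta\cdot\nabla_sa$. By (2), $-\mu_k\theta_k=\alpha_k\nu$. Hence $\nu\ne0$, and $\alpha_k\ne0$ for every $k\in S$.

By (5), the observational law of $\theta\cdot s$ on each leaf is $\mathcal N(\theta\cdot\mu,1)$. Along the leaf, $a$ has slope $\nu$ and $e^a$ has mean one. Therefore
$$a=\nu\,\theta\cdot(s-\mu)-\tfrac12\nu^2.$$
Compare this with (12). The linear terms give $-\beta_k\mu_k=\nu\theta_k$, so $\beta_k\ne0$ and $\beta_k\mu_k^2=\nu^2\alpha_k$. The constant terms then give
$$R(c)=\frac{\nu^2}{2}\Big(\sum_{k\in S}\alpha_k-1\Big).$$
This holds for a dense set of $c$, so the continuous function $R$ does not take both signs. Lemma 1 gives $R\equiv0$, and thus $\sum_k\alpha_k=1$. Exchanging the collections gives the corresponding statements for $\tilde\alpha$. This proves (II). ∎

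## References

- E. Acartürk, P. Kulkarni, P. Datta, K. Shanmugam, B. Varıcı, and A. Tajer. Block disentanglement in CRL: Bridging identifiability and visual state estimation. arXiv:2610.06809, 2026.
- S. Bing, U. Ninad, J. Wahl, and J. Runge. Identifying linearly-mixed causal representations from multi-node interventions. *CLeaR*, 2024.
- H. Cao, Z. Hao, Z. You, L. Guo, and T. Li. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.
- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems 21*, 2009.
- I. Lee, T. Jin, and B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
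- W. Liang, A. Kekić, J. von Kügelgen, S. Buchholz, M. Besserve, L. Gresele, and B. Schölkopf. Causal component analysis. *NeurIPS*, 2023.
- I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang. Causal representation learning from general environments under nonparametric mixing. *AISTATS*, 2025. arXiv:2604.23800.
- B. Varıcı, E. Acartürk, K. Shanmugam, and A. Tajer. General identifiability and achievability for causal representation learning. *AISTATS*, 2024a.
- B. Varıcı, E. Acartürk, K. Shanmugam, and A. Tajer. Linear causal representation learning from unknown multi-node interventions. *NeurIPS*, 2024b.
- B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar, and A. Tajer. Score-based causal representation learning: Linear and general transformations. *Journal of Machine Learning Research*, 26(112):1–90, 2025.
- J. von Kügelgen, M. Besserve, W. Liang, L. Gresele, A. Kekić, E. Bareinboim, D. Blei, and B. Schölkopf. Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*, 2023.
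- K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
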